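# How Many Rounds of Human Feedback Does Reward Modeling Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference data for Reinforcement Learning from Human Feedback (RLHF) is collected in rounds, and each round is slow. Scheid et al. (2024) showed that a single round is minimax optimal, up to logarithmic factors, for linear Bradley–Terry rewards whose parameter has norm at most one. We study larger rewards, for which labelers can be confident. We prove that no fixed number of rounds is then enough. With dimension and parameter norm at most $m$, any method with $R\ge2$ rounds needs $\exp\big((\log m)^{1+1/(R-1)-o(1)}\big)$ labels, even for one prompt. We then consider rewards that take fewer than $m$ separated values, a class that contains our hard instances and low-precision reward models. For this class we give an $R$-round algorithm that uses $\exp\big(O((\log m)^{1+1/\lfloor R/2\rfloor})\big)$ labels, and we determine the round complexity: $\Theta(\log\log m)$ rounds are necessary for any polynomial budget, and sufficient for $m^{1+\eta}$ labels for any fixed $\eta>0$. Even fully sequential methods need $\Omega(m)$ labels. Although the reward is linear, the algorithm uses designs for polynomial regression of growing degree.

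## 1 Introduction

In RLHF, a reward model is fitted to human comparisons between responses and then used to tune a language model (Christiano et al., 2017). Labelers cannot be consulted after every update, so comparisons are sent out in a few large batches (Touvron et al., 2023). A collection procedure therefore has two costs: the number of labels and the number of rounds.

Scheid et al. (2024) formalized the choice of comparisons as simple regret minimization in a linear dueling bandit. They showed that one batch of $T$ pairs, chosen by optimal design, attains the minimax rate $d/\sqrt T$ up to logarithmic factors, however many responses there are. They proposed several batches as a practical extension and left its efficiency open.

Their analysis assumes $\|\theta^\star\|\le1$, so that no response is ever preferred with probability above $0.89$. With a norm bound $S$, comparisons saturate and the usual guarantees lose a factor $e^{\Theta(S)}$. Work on reducing this loss for dueling bandits (Di et al., 2025; Chen et al., 2025; Zhang et al., 2026; Ben Yahmed et al., 2026) updates the queries after every label. We ask how much of this interaction is needed.

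Our contributions are the following.

- **No fixed number of rounds suffices.** In the linear Bradley–Terry model, with no further assumption, every constant number of rounds needs a number of labels that is superpolynomial in $d$ and $S$ (Theorem 3 and Corollary 2).
- **Doubly logarithmically many rounds suffice for graded rewards.** Suppose that the dimension and the number of separated reward values are below $m$. Our algorithm `PolyDesign` then ranks all responses with $m^{1+\eta}$ labels in $O_\eta(\log\log m)$ rounds (Theorem 2).
- **The bounds match on this class.** The round complexity is $\Theta(\log\log m)$, and the label complexity of $R$ rounds is $\exp\big((\log m)^{1+\Theta(1/R)}\big)$ (Theorem 4).

With noisy numerical rewards, least squares on an optimal design succeeds in one round at every scale $S$. The need for interaction is thus due to the use of comparisons.

## 2 Setting

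### 2.1 Background on RLHF

Each prompt $x$ has a known finite set of responses. We identify them with their embeddings, which form a set $\mathcal A_x\subset\mathbb R^d$. This set may be very large, for instance all strings of a given length. The reward of $a$ is $r(a)=\langle\theta^\star,a\rangle$, where $\theta^\star$ is unknown. A *label* for two responses to the same prompt is an independent draw from the model of Bradley and Terry (1952):
$$\mathbb P(a\succ a')=\sigma\big(r(a)-r(a')\big),\qquad \sigma(z)=1/(1+e^{-z}).$$

**Assumption 1 (Boundedness).** Every response satisfies $\|a\|\le1$, and $\|\theta^\star\|\le S$.

### 2.2 RLHF as a Batched Dueling Bandit Problem

An *$R$-round algorithm with budget $T$* submits at most $R$ lists of pairs, of total length at most $T$. It sees the labels of a list only after submitting all of it. It may randomize and repeat pairs. The offline setting is $R=1$, and the sequential setting is $R=T$.

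The algorithm finally recommends a response $\hat a_x\in\mathcal A_x$, with simple regret $\max_{a\in\mathcal A_x}r(a)-r(\hat a_x)$. Except in Section 3.3, we consider one prompt and write $\mathcal A$ for its responses.

Our upper bounds use the following condition.

**Assumption 2 (Graded rewards).** On each prompt the reward takes at most $L$ values, and distinct values differ by at least $\Delta\in(0,1]$.

This covers integer scores, such as points on a rubric. It also covers fixed-point models: if the coordinates of the embeddings and of $\theta^\star$ are multiples of $1/q$, it holds with $\Delta=q^{-2}$ and $L\le2Sq^2+1$. The algorithm knows $L$ and $\Delta$, but not the values.

A graded instance has *size at most $m$* if $d<m$ and $L<m$. Throughout, $m\ge3$ is an integer and $\lambda=\lceil\log_2m\rceil$.

### 2.3 From Labels to Comparisons

**Lemma 1.** *Under Assumption 2, $\lceil50\Delta^{-2}\ln(2/\delta)\rceil$ labels for a pair, requested in one round, determine with probability at least $1-\delta$ whether $r(a)$ is greater than, equal to or less than $r(a')$.*

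We call this test a *comparison*. All proofs are in Appendix A.

## 3 Batched Algorithms

### 3.1 `PolyDesign`: Designs of Growing Degree

A tie between $a$ and $a'$ shows that $a-a'$ is orthogonal to $\theta^\star$. As in Cohen-Addad et al. (2025), we keep the span $W$ of such differences and identify responses that are equal modulo $W$. The difficulty is to choose a batch whose ties make a lot of progress, whatever they turn out to be. An affine basis of $\mathcal A$, for example, may contain no tie at all.

Let $\Pi_W$ be the orthogonal projection onto $W^\perp$. Let $\mathcal P_W(D)$ be the space of functions on $\mathcal A$ of the form $a\mapsto p(\Pi_Wa)$, where $p$ is a polynomial of degree at most $D$. We measure progress by the Hilbert function
$$h_W(D)=\dim\mathcal P_W(D),$$
which is nondecreasing in $D$.

A *design* for $\mathcal P_W(D)$ is a set $C\subseteq\mathcal A$ of $h_W(D)$ responses on which no nonzero member of $\mathcal P_W(D)$ vanishes identically. One exists, since a matrix of rank $h$ has $h$ independent rows.

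> **Algorithm 1: `PolyDesign`**
>
> **Input:** responses $\mathcal A$, size $m$, design cap $B\ge m$, number of rounds $R$.
>
> Set $W=\{0\}$. In each round:
> 1. Take the largest $D\in\{1,\dots,m-1\}$ with $h_W(D)\le B$.
> 2. Compute a design $C$ for $\mathcal P_W(D)$.
> 3. Compare all pairs in $C$.
> 4. Add to $W$ the span of the differences of tied pairs.
> 5. If $\mathcal A\subseteq C+W$, give each $a\in c+W$ the rank of $c\in C$, and return this ranking.

Multiplying a basis of $\mathcal P_W(D)$ by $1$ and by the coordinates of $\Pi_Wa$ gives a spanning set of $\mathcal P_W(D+1)$. Steps 1 and 2 therefore take $\mathrm{poly}(|\mathcal A|,m)$ arithmetic operations by Gaussian elimination.

The analysis alternates between two facts. One round brings the Hilbert function down to $L$ at the chosen degree. A Hilbert function that is small at one degree is still affordable at a much larger one.

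**Lemma 2 (Collapse).** *Let $C$ be a design for $\mathcal P_W(D)$, and let $W'$ be the result of step 4 with correct comparisons. Then $h_{W'}(D)\le L$. If $D\ge L$, then $\mathcal A\subseteq C+W'$.*

For an integer $v\ge1$, put $D_v=\lceil v\,m^{1/v}\rceil-v$. Bernoulli's inequality gives $1\le D_v\le m-1$. Also $D_\lambda\le\lambda$ and $D_1=m-1$.

**Lemma 3 (Growth).** *Let $t\ge2$ be an integer.*

*(a) For every $D\ge1$, $h_W(tD)\le h_W(D)^t$.*

*(b) Let $1\le v'\le v\le\min(\lambda,tv')$ be integers. If $h_W(D_v)\le m$, then $h_W(D_{v'})\le m^{t+5}$.*

Part (a) takes the degree from $1$ to $\lambda$. Part (b) takes it from there to $m-1$ in the same number of rounds.

**Theorem 1.** *Let $R\ge2$, $t=\lceil\lambda^{1/\lfloor R/2\rfloor}\rceil$ and $B=m^{t+5}$. On every graded instance of size at most $m$, with probability at least $1-\delta$, `PolyDesign` returns the exact ranking of $\mathcal A$ within $R$ rounds. It uses*
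$$O\big(RB^2\Delta^{-2}\log(RB/\delta)\big)$$
*labels. In particular, its simple regret is then zero.*

This bound involves neither $|\mathcal A|$ nor $S$.

### 3.2 A Nearly Linear Number of Labels

With $t=2$, each design has at most $m^7$ responses. It is unnecessary to compare them all, because ranking a random sample places most of the others by linear algebra. Algorithm 2 in Appendix B does this and replaces steps 3 and 4.

**Theorem 2.** *Let $j\ge1$ be an integer and $R=98j^2\lceil\log_2\lambda\rceil$. There is an $R$-round algorithm that, on every graded instance of size at most $m$, returns the exact ranking with probability at least $1-\delta$. It uses*
$$O\big(R\,m^{1+2/j}\,\Delta^{-2}\log^3(Rm/\delta)\big)$$
*labels.*

### 3.3 Extension to Many Prompts

Scheid et al. take the maximum of the regret over $N$ prompts. Running $N$ copies in parallel makes it zero with no additional round. For the average regret, the cost need not depend on $N$.

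Draw $n$ prompts independently from a distribution $\rho$. Rank their responses in parallel using Theorem 2, each with failure probability $\delta/n$. Let $\hat\theta$ be the vector of least norm such that $\langle\hat\theta,a-a'\rangle\ge1$ whenever $a$ is a best response to a sampled prompt and $a'$ is a worse one.

**Corollary 1.** *For a fresh prompt $x\sim\rho$, with probability at least $1-\delta-d/(n+1)$, every maximizer of $\langle\hat\theta,\cdot\rangle$ on $\mathcal A_x$ is a best response. The expected simple regret is therefore at most $2S\big(\delta+d/(n+1)\big)$.*

## 4 Lower Bound

We begin with one round, where the obstruction is easy to see. Two families of responses lie far apart in reward, so the offset between them is invisible. The offset matters only for one pair, which cannot be located until the labels come back.

**Proposition 1.** *Let $d=2p+2$ and $S>0$. There is a response set on which every one-round algorithm with budget $T$ has, for some $\|\theta^\star\|\le S$, simple regret at least $S/20$ with probability at least*
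$$\tfrac12-2T/\lfloor e^{p/400}\rfloor-Te^{-0.09S}.$$

To defeat $R$ rounds we hide $R$ secrets, each unreadable until the previous one is known. Linearity makes this delicate. A large batch contains many ties, and each tie is a linear equation in all the secrets at once.

In our construction a response is a string that carries one codeword for each secret. A wrong guess for secret $s$ matches it in few positions, and later secrets affect the reward only through those positions. We give each possible content of those positions its own reward level. Ties then occur only where they are forced, and the order of the levels does not depend on later secrets. The alphabets shrink quickly with $s$, which keeps the number of levels polynomial.

**Theorem 3.** *Let $R,t\ge2$ and $\ell\ge R\log_2t$ be integers, and put $Q=2^{\ell t^{R-1}}$. There are a set of unit vectors $\mathcal A\subset\mathbb R^d$ with $d\le Q^5$ and a finite set $\Theta$ of parameters with the following properties.*

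1. *Every $\theta^\star\in\Theta$ has norm at most $Q^{13R}$. Its rewards are integers and take fewer than $Q^8$ values.*
2. *Every $R$-round algorithm with budget $T\le Q^t/20$ has, for some $\theta^\star\in\Theta$, simple regret at least $Q$ with probability greater than $1/3$.*

The first consequence does not involve Assumption 2.

**Corollary 2.** *Consider algorithms that have simple regret below $1$ with probability at least $2/3$ whenever Assumption 1 holds with $d,S\le m$. For fixed $R\ge2$ and large $m$, an $R$-round algorithm needs*
$$\log T\ \ge\ c_R\,\log m\left(\frac{\log m}{\log\log m}\right)^{1/(R-1)},$$
*where $c_R>0$. A budget polynomial in $m$ requires $\Omega(\log\log m/\log\log\log m)$ rounds.*

We now combine the bounds. Let $T_R(m)$ be the least budget with which an $R$-round algorithm finds a best response, with probability at least $2/3$, on every graded instance of size at most $m$ with $\Delta=1$. Here $S$ is unrestricted.

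**Theorem 4 (Rounds against labels).** *As $m\to\infty$, the following hold.*

*(a) For each fixed $R\ge2$, there are $c_R,C_R>0$ such that*
$$c_R\,\frac{(\log m)^{1+1/(R-1)}}{(\log\log m)^{1/(R-1)}}\ \le\ \log T_R(m)\ \le\ C_R\,(\log m)^{1+1/\lfloor R/2\rfloor}.$$

*(b) For each fixed $\alpha>1$, the least $R$ with $T_R(m)\le m^\alpha$ is $\Theta_\alpha(\log\log m)$.*

*(c) Uniformly in $R$, $T_R(m)=\Omega(m)$.*

By (b), the same order of rounds is needed for a budget of $m^{100}$ as for a budget of $m^{1.01}$.

## 5 Related Work

Our model is that of Scheid et al. (2024), with a general norm bound and several rounds. Di et al. (2025), Zhang et al. (2026) and Ben Yahmed et al. (2026) remove $e^{\Theta(S)}$ from the leading term of dueling bandit regret bounds. Chen et al. (2025) report a sample complexity polynomial in the reward range. These methods are sequential, and Corollary 2 shows that a polynomial guarantee cannot be kept with a constant number of batches. Proposition 1 uses nearly orthogonal actions in the manner of the logistic bandit lower bound of Dong et al. (2019).

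With numerical rewards, Maiti et al. (2026) show that adaptivity can save a polynomial factor in $\varepsilon$-best-arm identification. The familiar $\log\log T$ batch bounds (Perchet et al., 2016; Ruan et al., 2021) concern cumulative regret and come from the cost of exploring. Parallel selection and batched dueling bandits over a list of items (Valiant, 1975; Braverman et al., 2016; Agarwal et al., 2022) allow all pairs to be compared in one round at a cost polynomial in the list length. Here the cost is measured against the dimension, and the gaps are superpolynomial.

The closest work is on noiseless comparisons with linear structure. Kane et al. (2017) sort random samples and infer the remaining answers, in $O(\log|\mathcal A|)$ stages. Cohen-Addad et al. (2025) adapt this to optimization. They also introduce the sequential learning of the span of ties, with a query count nearly linear in the dimension and the number of values. We take the subspace $W$ from them. Theorem 2 nearly retains their query count with $O(\log\log m)$ rounds.

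Several of our tools are classical. Nie and Wang (2015) use Hilbert functions to study what low-degree polynomials infer from a finite set. Algorithm 2 follows the sampling arguments of Clarkson (1995) and Kane et al. (2017), and Corollary 1 follows Calafiore and Campi (2005). Layered constructions are standard in lower bounds on adaptivity (Nemirovski, 1994), as are polynomials with few agreements (Nisan and Wigderson, 1994). To our knowledge, the designs of growing degree, the hiding construction and the resulting trade-off are new.

## 6 Conclusion

When labelers can be confident, the optimality of offline design gives way to a trade-off between rounds and labels. Every fixed number of rounds has superpolynomial cost. For graded rewards, order $\log\log m$ rounds are necessary for a polynomial cost and already come close to the sequential optimum.

Three gaps remain. Our algorithms rely on exact ties, so for arbitrary real rewards we prove only the lower bounds. The exponents $1/(R-1)$ and $1/\lfloor R/2\rfloor$ agree at $R=2$ and otherwise differ by a factor of at most two. Finally, if the norm must also be polynomial in $m$, our bounds on the number of rounds differ by a factor $\log\log\log m$.

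## References

- Agarwal, A., Ghuge, R., and Nagarajan, V. (2022). Batched dueling bandits. *ICML*.
- Ben Yahmed, A., Abeille, M., and Calauzènes, C. (2026). On the complexity of preference-based bandits. arXiv:2609.39351.
- Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block designs: I. *Biometrika*, 39.
- Braverman, M., Mao, J., and Weinberg, S. M. (2016). Parallel algorithms for select and partition with noisy comparisons. *STOC*.
- Bruns, W. and Herzog, J. (1993). *Cohen–Macaulay Rings*. Cambridge University Press.
- Calafiore, G. and Campi, M. C. (2005). Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102.
- Chen, M., Chen, Y., Sun, W., and Zhang, X. (2025). Avoiding exp(R_max) scaling in RLHF through preference-based exploration. arXiv:2502.00666.
- Christiano, P. et al. (2017). Deep reinforcement learning from human preferences. *NeurIPS*.
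- Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42.
- Cohen-Addad, V. et al. (2025). Combinatorial optimization using comparison oracles. arXiv:2511.15142.
- Di, Q., He, J., and Gu, Q. (2025). Nearly optimal algorithms for contextual dueling bandits from adversarial feedback. *ICML*.
- Dong, S., Ma, T., and Van Roy, B. (2019). On the performance of Thompson sampling on logistic bandits. *COLT*.
- Kane, D. M., Lovett, S., Moran, S., and Zhang, J. (2017). Active classification with comparison queries. *FOCS*.
- Maiti, A., Xu, Y., and Jamieson, K. (2026). On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.
- Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10.
- Nie, Z. and Wang, A. Y. (2015). Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. *Journal of Combinatorial Theory A*, 134.
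- Nisan, N. and Wigderson, A. (1994). Hardness vs randomness. *Journal of Computer and System Sciences*, 49.
- Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics*, 44.
- Ruan, Y., Yang, J., and Zhou, Y. (2021). Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*.
- Scheid, A., Boursier, E., Durmus, A., Jordan, M. I., Ménard, P., Moulines, E., and Valko, M. (2024). Optimal design for reward modeling in RLHF. arXiv:2410.17055.
- Touvron, H. et al. (2023). Llama 2: Open foundation and fine-tuned chat models. arXiv:2307.09288.
- Valiant, L. G. (1975). Parallelism in comparison problems. *SIAM Journal on Computing*, 4.
- Zhang, C., Li, X., Di, Q., Zhang, W., and Gu, Q. (2026). Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011.

## Appendix A: Proofs

### Proof of Lemma 1

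By Hoeffding's inequality, with probability at least $1-\delta$ the empirical frequency $\hat p$ is within $\Delta/10$ of its mean. A tie has mean $1/2$. By concavity of $\sigma$ on $[0,\infty)$, any other pair has a mean at distance at least $(\sigma(1)-1/2)\Delta>\Delta/5$ from $1/2$. We declare a tie if $|\hat p-1/2|\le\Delta/10$ and follow the majority otherwise. ∎

An algorithm that makes at most $P$ comparisons runs each with error probability $\delta/P$. In the upper bounds we work on the event that all comparisons are correct. On this event $W\perp\theta^\star$ at all times, so any ranking returned in step 5 is correct.

### Proof of Lemma 2

Tied responses of $C$ have the same image under $\Pi_{W'}$, so $|\Pi_{W'}C|\le L$. Since $W\subseteq W'$, we have $\Pi_{W'}=\Pi_{W'}\Pi_W$, and hence $\mathcal P_{W'}(D)\subseteq\mathcal P_W(D)$.

A function in $\mathcal P_{W'}(D)$ is therefore determined by its values on $C$. These values agree on responses with the same image. Thus
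$$h_{W'}(D)\le|\Pi_{W'}C|\le L.\tag{1}$$

Given at most $D+1$ distinct points and one of them, some product of at most $D$ affine functions is nonzero at that point and zero at the others. Hence
$$h_{W'}(D)\ge\min\big(|\Pi_{W'}\mathcal A|,\,D+1\big).$$
If $D\ge L$, this and (1) force $|\Pi_{W'}\mathcal A|\le|\Pi_{W'}C|$. The two images are then equal, which means $\mathcal A\subseteq C+W'$. ∎

### Proof of Lemma 3

(a) A monomial of degree at most $tD$ is a product of $t$ monomials of degree at most $D$. So the products of $t$ elements of a basis of $\mathcal P_W(D)$ span $\mathcal P_W(tD)$.

(b) If $D_{v'}\le D_v$, the claim follows by monotonicity. Otherwise, note that
$$\binom{v+D_v}{v}\ge\Big(\frac{v+D_v}{v}\Big)^v\ge m\ge h_W(D_v).$$
Macaulay's theorem (Theorem 5 in Appendix B) gives $h_W(D_{v'})\le\binom{v+D_{v'}}{v}$. We have $D_{v'}\le v'm^{1/v'}\le v\,m^{t/v}$, so
$$h_W(D_{v'})\le\Big(\frac{e(v+D_{v'})}{v}\Big)^v\le(2e)^vm^t.$$
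Finally, $2^v\le2^\lambda\le m^2$ and $2e\le2^{5/2}$ give $(2e)^v\le m^5$. ∎

### Proof of Theorem 1

We use the following observation repeatedly. Suppose that a round starts with $h_W(D)\le B$ for some $D\le m-1$. The algorithm then chooses a degree at least $D$. By Lemma 2, the round ends with $h_W(D)\le L<m$.

Let $p=\lfloor R/2\rfloor$, so that $t^p\ge\lambda$. Initially $h_W(1)\le d+1\le m$. By Lemma 3(a), the observation and induction, after $i\le p$ rounds we have
$$h_W\big(\min(t^i,\lambda)\big)\le m.$$
After $p$ rounds, therefore, $h_W(D_\lambda)\le h_W(\lambda)\le m$.

Put $v_i=\lceil\lambda/t^i\rceil$. Then $v_0=\lambda$, $v_p=1$ and $v_i\le v_{i-1}\le tv_i$. By Lemma 3(b), the observation and induction, round $p+i$ starts with $h_W(D_{v_i})\le B$ and ends with $h_W(D_{v_i})\le m$, for $1\le i\le p$.

If the algorithm has not stopped earlier, round $2p$ thus uses degree $D_1=m-1\ge L$. By Lemma 2 it stops in that round. It makes at most $RB^2$ comparisons, and Lemma 1 gives the number of labels. ∎

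### Proof of Theorem 2

Run Algorithm 1 with $B=m^7$, using Algorithm 2 for steps 3 and 4. Its parameters are
$$\gamma=m^{-1/j},\qquad\delta'=\frac{\delta}{4R},\qquad q_1=\Big\lceil\frac{16m\ln m+\ln(1/\delta')}{\gamma}\Big\rceil,\qquad q_2=\Big\lceil\frac{\ln(m^7/\delta')}{\gamma}\Big\rceil.$$

*Sorting.* The set to be sorted lies in $C$, so it has at most $m^7$ elements. Order a block of $u$ elements by reward, breaking ties in a fixed way. Each new block is a run of consecutive elements with no pivot. There are at most $u$ runs of length $\lceil\gamma u\rceil$, and each misses all pivots with probability at most $e^{-\gamma q_2}$.

Summing over blocks, with probability at least $1-\delta'$ every new block is smaller than $\gamma$ times its parent. After $7j$ such rounds no block remains, and the order is known, including ties. Each round makes at most $(q_1+L)q_2$ comparisons.

*Sampling.* Fix $Z$, $W$ and $U$ at the start of an iteration. For $E\subseteq U$, let $W_E$ be the span of $W$ and the differences of tied pairs in $Z\cup E$. Put $\mathrm{cl}(E)=(Z\cup E)+W_E$. This set increases with $E$, and the iteration removes from $U$ the closure of its sample.

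Go through the sample in order, keeping an element only if it lies outside the closure of those already kept. A kept element either has a new reward value or increases $\dim W_E$. So the kept set $E$ has at most $L+d\le2m$ elements, and $\mathrm{cl}(E)$ contains the whole sample.

There are at most $(m^7+1)^{2m}\le m^{16m}$ subsets $E\subseteq U$ of that size. If one of them satisfies $|U\setminus\mathrm{cl}(E)|\ge\gamma|U|$, its closure contains the sample with probability at most $e^{-\gamma q_1}$. By a union bound, with probability at least $1-\delta'$ the new $U$ has fewer than $\gamma|U|$ elements.

After $7j$ such iterations $U$ is empty, that is, $C\subseteq Z+W$. The elements of $Z$ have distinct rewards. So $C$ is ranked and $W$ contains all its tied differences, exactly as after steps 3 and 4.

*Totals.* The proof of Theorem 1 with $t=2$ shows that $2\lceil\log_2\lambda\rceil$ designs suffice. Each takes at most $49j^2$ rounds, which gives $R$. There are at most $2R$ sampling and pivot events, so their total failure probability is at most $\delta/2$.

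The number of comparisons is at most
$$R(q_1+L)q_2=O\big(R\,m^{1+2/j}\log^2(Rm/\delta)\big),$$
and we halt if errors would push it higher. Lemma 1, with total error $\delta/2$, completes the proof. ∎

### Proof of Corollary 1

Except with probability $\del$-free notation aside, all rankings are correct with probability at least $1-\delta$, so it suffices to analyze the estimator built from the true rankings. Its constraints have the form $\langle\theta,b\rangle\ge1$, and $\theta^\star/\Delta$ satisfies them.

Consider all $n+1$ prompts. By the optimality conditions, a feasible point has least norm exactly when it is a nonnegative combination of active vectors $b$. By Carathéodory's theorem, at most $d$ such vectors suffice, and they come from at most $d$ prompts. Removing any other prompt leaves the solution unchanged.

So at most $d$ of the $n+1$ prompts have a constraint violated by the solution computed without them. By exchangeability, the fresh prompt is one of them with probability at most $d/(n+1)$. If its constraints hold, every maximizer is a best response. The regret never exceeds $2S$. ∎

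### Two lemmas for the lower bounds

**Lemma 4 (Surrogate labeler).** *Draw $\theta^\star$ at random and fix an algorithm with budget $T$. Consider a surrogate labeler whose answer probabilities may depend on $\theta^\star$, the pair and the round. Call a query revealing if its surrogate and true probabilities differ by more than $\varepsilon$. If "success" means that the output is a best response, then*
$$\mathbb P_{\rm true}(\text{success})\le\mathbb P_{\rm sur}(\text{success})+\mathbb P_{\rm sur}(\text{some query is revealing})+T\varepsilon.$$

*Proof.* Give both runs the same $\theta^\star$ and the same internal randomness. Generate their $i$-th labels by thresholding the same uniform variable. The runs agree unless the surrogate run makes a revealing query, or the uniform variable of another of its queries falls between the two thresholds. The latter has probability at most $\varepsilon$ per query. ∎

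**Lemma 5 (Distinct sums).** *Let $\mu\ge2$ and $h\ge1$. A set of $\mu$ elements can be given integer weights in $[0,\mu^{2h-1}]$ such that its subsets of size at most $h$ have distinct sums.*

*Proof.* Choose the weights one at a time. A new weight must avoid the differences $w(A')-w(A)$, where $A'$ and $A$ are sets of earlier elements with $|A'|\le h$ and $|A|\le h-1$. There are at most $\mu^h\mu^{h-1}$ such differences, and $\mu^{2h-1}+1$ candidates. ∎

### Proof of Proposition 1

Let $n=\lfloor e^{p/400}\rfloor$. Normalized random sign vectors, Hoeffding's inequality and a union bound give unit vectors $u_1,\dots,u_n\in\mathbb R^p$ with $|\langle u_i,u_j\rangle|\le1/10$ for $i\ne j$. The responses are
$$a_i=(u_i,1,0,0)/\sqrt2,\qquad a_i'=(0,0,u_i,1)/\sqrt2.$$
Draw $I\in[n]$ and $\xi\in\{\pm1\}$ uniformly and independently. With $c=S/5$, set $\theta^\star=\sqrt2\,c\,(u_I,-1,2u_I,-2+\xi/4)$. Its norm is at most $S$, and
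$$r(a_i)=-c\big(1-\langle u_i,u_I\rangle\big),\qquad r(a_i')=2r(a_i)+\xi c/4.$$
The best response is $a_I$ or $a_I'$ according to $\xi$. Every other response has regret at least $c/4=S/20$.

Let the surrogate use the true probabilities within each family, and always prefer $a_i$ to $a_j'$. It does not depend on $\xi$, so the surrogate run succeeds with probability at most $1/2$.

If $i,j\ne I$, then $r(a_i)-r(a_j')\ge-1.1c+1.55c=0.09S$. With $\varepsilon=e^{-0.09S}$, a revealing query must therefore involve the index $I$. The single batch is independent of $I$, so this has probability at most $2T/n$. Apply Lemma 4 and fix the worst value of $(I,\xi)$. ∎

### Proof of Theorem 3

Put $k=t^R$. The hypotheses give $\max(R,t)\le k\le2^\ell\le\sqrt Q$ and $Q\ge16$.

**Step 1: responses.** For $s\in[R]$, let $\mathbb K_s$ be the field with $2^{\ell t^{R-s}}$ elements. It has at least $k$ elements. Let $\mathcal C_s\subseteq\mathbb K_s^k$ consist of the evaluations, at $k$ fixed distinct points, of the polynomials of degree less than $t^s$. Then $|\mathcal C_s|=Q^t$, and distinct words of $\mathcal C_s$ agree in at most $t^s-1<k$ positions.

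A response is a tuple $a=(c_1,\dots,c_R,b)$ with $c_s\in\mathcal C_s$ and $b\in\{0,1\}$. We view it as a string of $k$ tokens
$$a_i=\big(c_1(i),\dots,c_R(i),b\big)\in\Sigma=\mathbb K_1\times\dots\times\mathbb K_R\times\{0,1\}.$$
Its embedding records all pairs of tokens:
$$\psi(a)=\frac1k\sum_{i,j\in[k]}e_{(i,j,a_i,a_j)}.$$
This is a unit vector. Since $1+t+\dots+t^u\le2t^u-1$, we have $|\Sigma|\le Q^2$. Hence $d=k^2|\Sigma|^2\le Q^5$.

**Step 2: public weights.** Write $a_i^{>s}=(c_{s+1}(i),\dots,c_R(i),b)$. For $s<R$, the pair $(i,a_i^{>s})$ lies in $[k]\times\mathbb K_{s+1}\times\dots\times\mathbb K_R\times\{0,1\}$. The size $\mu_s$ of this set satisfies $\mu_s\ge k$ and
$$\log_2\mu_s\le\ell+\ell(2t^{R-s-1}-1)+1\le3\ell t^{R-s-1}.$$
Thus $\mu_s^{t^s}\le Q^3$.

For $s<R$, take weights $w_s$ on this set from Lemma 5 with $h=t^s-1$. For the last layer, put $w_R(i,b)=b$. For every $s$ and every response,
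$$k\sum_{i=1}^kw_s(i,a_i^{>s})<Q^6.\tag{2}$$
Indeed, for $s<R$ the left side is at most $k^2\mu_s^{2t^s-3}<\mu_s^{2t^s}$. For $s=R$ it is at most $k^2$.

**Step 3: rewards.** The secret is a response $a^\star=(c_1^\star,\dots,c_R^\star,b^\star)$. For $s\in[R]$, define
$$J_s(a)=\{i\in[k]:c_u(i)=c_u^\star(i)\text{ for all }u\le s\},$$
$$F_s(a)=\big(k-|J_s(a)|\big)\Big(Q^6+\sum_{i\in J_s(a)}w_s(i,a_i^{>s})\Big).$$
Let $F_{R+1}(a)=|J_R(a)|\,\mathbf 1\{b\ne b^\star\}$. By (2), all these numbers are integers in $[0,M)$, where $M=Q^7$. Set
$$r(a)=-Q\sum_{s=1}^{R+1}M^{R+1-s}F_s(a).$$

A response has higher reward exactly when its vector $(F_1,\dots,F_{R+1})$ is lexicographically smaller. Distinct rewards differ by at least $Q$. Only $a^\star$ has reward zero, so it is the unique best response.

We check that $r$ is linear in $\psi$. Whether $i\in J_s(a)$ depends only on the token $a_i$. For $s\le R$,
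$$F_s(a)=\sum_{i,j}\mathbf 1\{i\notin J_s(a)\}\Big(Q^6\,\mathbf 1\{i=j\}+\mathbf 1\{j\in J_s(a)\}\,w_s(j,a_j^{>s})\Big).$$
Each summand is a function of $(i,j,a_i,a_j)$ with values in $[0,M-1]$. Likewise, $F_{R+1}$ is a sum of indicators of single tokens.

Hence $r(a)=\langle\theta^\star,\psi(a)\rangle$ for a vector $\theta^\star$ whose coordinates have magnitude at most $kQM^{R+1}$. Its norm is at most
$$\sqrt d\,kQM^{R+1}\le Q^{7R+11}\le Q^{13R}.$$
Let $\Theta$ be the set of these vectors as $a^\star$ varies.

**Step 4: what a comparison depends on.** The *depth* of $a$ is the first $s$ with $c_s\ne c_s^\star$, or $R+1$ if there is none. If $a$ has depth $s\le R$, then
$$F_1(a)=\dots=F_{s-1}(a)=0,\qquad|J_s(a)|\le t^s-1,\qquad F_s(a)>0.$$

*Claim. If $a$ and $a'$ have the same depth $s\le R$ and $F_s(a)=F_s(a')$, then $r(a)=r(a')$.*

By (2), Euclidean division of $F_s(a)$ by $Q^6$ has quotient $k-|J_s(a)|$. This quotient is nonzero, so $F_s(a)$ also determines the sum of the weights over $J_s(a)$.

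- If $s<R$, Lemma 5 shows that this sum determines the set $\{(i,a_i^{>s}):i\in J_s(a)\}$. Every later $J_u(a)$ is a subset of $J_s(a)$. So, for a fixed secret, this set determines $F_{s+1}(a),\dots,F_{R+1}(a)$.
- If $s=R$, we know $|J_R(a)|$ and $b\,|J_R(a)|$. For a fixed $b^\star$, these determine $F_{R+1}(a)$.

This proves the claim. It follows that $r$ takes at most $RM+2<Q^8$ values, which completes part 1.

The claim also gives the following property, for each $s\le R$.

> (H) If $a$ and $a'$ have depth at most $s$, the lexicographic comparison of $(F_1,\dots,F_s)$ gives their true order, including ties.

If the truncated vectors differ, this is immediate. If they agree, their first nonzero entries have the same index and the same value, and the claim applies.

**Step 5: one secret per round.** Draw $a^\star$ uniformly, so that its components are independent. In round $s$, let the surrogate prefer the response with the lexicographically smaller vector $(F_1,\dots,F_s)$, and toss a fair coin if the vectors agree. Its answers in round $s$ depend on the secret only through $c_1^\star,\dots,c_s^\star$.

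Take $\varepsilon=e^{-Q}$, which is at most $Q^{-t}$ because $t\ln Q\le\sqrt Q\ln Q\le Q$. By (H) and the gap of $Q$ between distinct rewards, a query in round $s$ is revealing only if one of its responses has depth greater than $s$. That response must have $c_s=c_s^\star$.

In the surrogate run, the list submitted in round $s$ is independent of $c_s^\star$. If its length is $T_s$, it contains such a response with probability at most $2\,\mathbb E[T_s]/Q^t$. Summing over rounds, some query is revealing with probability at most $2T/Q^t$.

The output of the surrogate run is independent of $b^\star$, so it equals $a^\star$ with probability at most $1/2$. Lemma 4 gives
$$\mathbb P_{\rm true}(\hat a=a^\star)\le\frac12+\frac{3T}{Q^t}\le\frac{13}{20}<\frac23.$$
This is an average over secrets, so it holds for some secret. Every output other than $a^\star$ has regret at least $Q$. ∎

### Proofs of Corollary 2 and Theorem 4

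Take $\beta=13R$ for Corollary 2 and $\beta=8$ for Theorem 4. Suppose that integers $R,t\ge2$ satisfy
$$\beta\,t^{R-1}\lceil R\log_2t\rceil\le\log_2m.\tag{3}$$
Apply Theorem 3 with $\ell=\lfloor\log_2m/(\beta t^{R-1})\rfloor$. Then $m^{1/(2\beta)}\le Q\le m^{1/\beta}$. The instance belongs to the class under consideration, and success with probability $2/3$ requires
$$T>m^{t/(2\beta)}/20.\tag{4}$$

*Fixed $R$.* Take $t=\lfloor c\,(\log m/\log\log m)^{1/(R-1)}\rfloor$. If $c$ is small enough in terms of $R$, then (3) holds for large $m$. So (4) gives the first assertion of Corollary 2 and the lower bound in Theorem 4(a). The upper bound in (a) is Theorem 1 with $\delta=1/3$.

*Budget $m^\alpha$.* Take $t=\lceil4\alpha\beta\rceil$, so that the right side of (4) exceeds $m^\alpha$ for large $m$.

- For $\beta=8$, the integer $t$ is constant, and (3) holds for $R=\lfloor c_\alpha\log\log m\rfloor$ with a small $c_\alpha>0$.
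- For $\beta=13R$, the logarithm of the left side of (3) is $(1+o(1))R\ln R$. So (3) holds for $R=\lfloor\frac12\ln\ln m/\ln\ln\ln m\rfloor$.

Algorithms with fewer rounds are special cases, so both lower bounds on rounds follow. The upper bound in Theorem 4(b) is Theorem 2 with a fixed $j$ such that $1+2/j<\alpha$.

*Theorem 4(c).* Take $d=m-1$, the responses $e_1,\dots,e_d$, and $\theta^\star=e_I$ with $I$ uniform. Apply Lemma 4 with $\varepsilon=0$ and a surrogate that tosses fair coins. The success probability is at most $(2T+1)/d$, so $T\ge d/3-1/2$. ∎

## Appendix B: Supplementary Theorems and Algorithms

**Theorem 5 (Macaulay; see Bruns and Herzog, 1993, Section 4.2).** *Let $X\subset\mathbb R^d$ be finite and nonempty. Let $h(D)$ be the dimension of the space of restrictions to $X$ of polynomials of degree at most $D$. If $h(D)\le\binom{v+D}{v}$ for integers $v,D\ge1$, then $h(D')\le\binom{v+D'}{v}$ for every $D'\ge D$.*

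This is Macaulay's inequality $h(D+1)\le h(D)^{\langle D\rangle}$, iterated, for the homogeneous coordinate ring of the points $(1,x)$ with $x\in X$. The operator $u\mapsto u^{\langle D\rangle}$ is nondecreasing and maps $\binom{v+D}{D}$ to $\binom{v+D+1}{D+1}$.

> **Algorithm 2: ranking a design from samples**
>
> **Input:** a design $C$ with $|C|\le m^7$, the subspace $W$, integers $j,q_1,q_2$.
>
> Set $Z=\varnothing$ and $U=C$. Repeat at most $7j$ times, while $U\ne\varnothing$:
> 1. Draw $q_1$ elements of $U$ independently and uniformly. Form one block from the distinct drawn elements and $Z$.
> 2. Sort this block in $7j$ rounds. In each round, do the following in every block:
>    - Draw $q_2$ pivots independently and uniformly, and compare every element with every pivot.
>    - Settle the pivots and the elements tied with them.
>    - Split the other elements into new blocks according to their position among the pivots.
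> 3. Add to $W$ the span of the differences of tied pairs. Let $Z$ contain one response for each reward level seen, and set $U=C\setminus(Z+W)$.
>
> **Return** $W$ and the ranking of $C$ in which each $a\in z+W$ has the rank of $z\in Z$.
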